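# On the Oracle Property without Sparsity in Long Stable and Nonstationary Gaussian Autoregressions Started at Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ observations from a Gaussian autoregression of arbitrary, possibly infinite, order with zero initial values. The modulus of its lag polynomial is assumed to lie between fixed negative and positive powers of $T$ on a disc slightly smaller than the unit disc. This allows near-unit roots, any number of seasonal unit roots of bounded multiplicity, and fractional integration.

We show that the first $cT/\log^5T$ coefficients can be estimated simultaneously with error $O(R\log T/\sqrt T)$, where $R$ is at most one plus the sum of the absolute coefficients. No sparsity is needed. For bounded $R$ the rate is optimal up to a factor $\sqrt{\log T}$. Bounded heteroskedasticity of unknown form costs only further logarithms. Under minimum signal conditions, we obtain the oracle property in non-explosive Dickey–Fuller regressions with nearly $T$ candidate lags.

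The estimator factorizes the periodogram of the exponentially discounted series. Up to a negligible remainder, its relative error does not depend on the coefficients at all.

*Keywords:* Oracle efficiency, lag selection, long autoregression, unit roots, spectral factorization, Adaptive LASSO.

*JEL classification:* C13, C22.

## 1. Introduction

Specifying an autoregression involves two decisions: which lags to include and whether to impose a unit root. Kock (2012) showed that the Adaptive LASSO of Zou (2006) can make both correctly while estimating the remaining coefficients as well as an oracle would. In that analysis the number $p$ of candidate lags is fixed. The argument needs an initial estimator that is accurate in every coordinate, and least squares supplies one.

It is natural to ask how many lags can be entertained before this accuracy is lost. Berk (1974) and Said and Dickey (1984) require $p=o(T^{1/3})$, and Chang and Park (2002) reach $p=o(T^{1/2})$ for the unit root test. Jirak (2012) obtains simultaneous bands for stationary processes with $p$ a small power of $T$. The closest selection result is that of Huang, Ing and Tsay (2025), who allow a fixed collection of unit roots of unknown location and multiplicity. They take $p=o(T^{1/2})$ and require relevant coefficients of larger order than $p^{3/2}/T$.

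Sparse estimators permit more lags, and can be debiased, when the process is stable with bounded spectrum; see Basu and Michailidis (2015) and Deshpande, Javanmard and Mehrabi (2023). Bounds that dispense with stability, such as those of Sarkar and Rakhlin (2019), lose a power of the dimension. There is a reason to expect trouble for least squares at $p\approx\sqrt T$. For fixed $p$, the bias of its last coefficient contains the term $-(p+1)\phi_p/T$ (Shaman and Stine, 1988).

This paper shows that other estimators face no such barrier. The model is

$$y_t=\sum_{j\ge1}\phi_jy_{t-j}+\epsilon_t,\quad t=1,\dots,T,\qquad y_t=0\ \text{ for }t\le0. \tag{1}$$

The errors are Gaussian, and the lag polynomial obeys the polynomial bounds in Assumption 1 below. We prove:

(i) All coefficients up to a lag of order $T/\log^5T$ can be estimated simultaneously at the rate $T^{-1/2}$, apart from logarithms and a factor measuring the size of the lag polynomial. This needs neither sparsity, nor stability, nor a finite order.

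(ii) Under minimum signal conditions, the unit root and the relevant lags of a non-explosive Dickey–Fuller regression of that length are selected correctly.

(iii) With homoskedastic errors, the relative error of the estimator has one known law throughout the model class, up to a remainder $T^{-2}$. This yields finite sample confidence regions that require neither a lag order nor a unit root pretest.

(iv) The rate in (i) is optimal up to logarithms. For unrestricted order, (i) becomes false under stationary initial values.

We know of no earlier coefficientwise result at this rate for $p\gg\sqrt T$ that allows unit roots or dense lag structures.

The ingredients of the estimator are classical. Recovering a predictor from the logarithm of a spectrum is Kolmogorov's method, studied statistically by Bhansali (1974). Exponential weighting before taking logarithms is used in homomorphic deconvolution (Oppenheim and Schafer, 1975, Chapter 10). Our contribution is to show that this combination reduces every model in the class to white noise, and to control the white noise error coefficient by coefficient. Zero initial values are also assumed by Chan and Wei (1988) and by Huang, Ing and Tsay (2025). The latter allow exogenous regressors and much more general errors than we do.

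Section 2 gives the assumptions and the estimator. Section 3 contains the oracle results, Section 4 the finite sample analysis and Section 5 the lower bounds. Section 6 concludes, and the proofs are in the Appendix.

## 2. Setup and Notation

Write $a(z)=1-\sum_{j\ge1}\phi_jz^j=\sum_{j\ge0}a_jz^j$. We call this the lag polynomial even when the order is infinite. Choose $K\in[1,T^{1/4}]$ and put

$$L=\log T,\qquad n=\frac{T}{20KL},\qquad r=e^{-1/n},\qquad p=\Big\lfloor\frac{n}{L^4}\Big\rfloor,\qquad x=re^{-1/p}. \tag{2}$$

Here $r$ is a discount factor, $n$ the effective sample size and $p$ the number of candidate lags. For large $T$,

$$n\ge\sqrt T,\qquad 1-\sqrt r\ge 1/T,\qquad r^{T/2}=T^{-10K},\qquad x\le r^{3/2},\qquad x^{-p}\le e^2 .$$

**Assumption 1.** The function $a$ is analytic on a neighborhood of the disc $|z|\le\sqrt r$, and $T^{-K}\le|a(z)|\le T^K$ on that disc.

**Assumption 2.** The errors are $\epsilon_t=\sigma_t\gamma_t$, where the $\gamma_t$ are i.i.d. $N(0,1)$. The $\sigma_t$ are unknown constants in $[\sigma,B\sigma]$ for some $\sigma>0$ and $B\ge1$.

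The homoskedastic case is $B=1$. By conditioning, Theorems 1–3 extend to random $\sigma_t\in[\sigma,B\sigma]$ that are independent of the sequence $\gamma$.

The coefficients may depend on $T$. Assumption 1 limits growth rather than persistence. On the disc we have $|1-z^m|\ge1/T$ for every period $m$. Hence a product of $k$ such factors, times a factor bounded above and below, satisfies the assumption with $K=k+1$ for large $T$. Fractional factors $(1-z)^d$ and local-to-unity factors $1-(1+c/T)z$, with $c$ of either sign, are covered in the same way. For sparse non-explosive models the assumption is automatic.

**Proposition 1.** *Suppose that $a$ has no zeros in $|z|<1$, that at most $s\ge1$ of the $\phi_j$ are nonzero, and that $1+\sum_j|\phi_j|\le T$. Then, for $T$ above an absolute constant, Assumption 1 holds whenever $K\ge9s$.*

We now define the estimator. Let $\theta_k=2\pi k/T$ and $\omega_k=e^{i\theta_k}$, with $k$ taken modulo $T$. For $v\in\mathbb R^T$ set

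$$\mathcal Hv(z)=\frac1T\sum_{k}w_k(z)v_k,\qquad w_k(z)=2\sum_{j=1}^{T-1}\Big(\frac{z}{r\omega_k}\Big)^j .$$

Since $\sum_kw_k(z)=0$, the operator $\mathcal H$ annihilates constant vectors. With $Y(z)=\sum_{t=1}^Ty_tz^{t-1}$, define

$$\hat a(z)=\exp\Big\{-\mathcal H\big(\log|Y(r\omega_k)|\big)_k(z)\Big\}=1-\sum_{j\ge1}\hat\phi_jz^j . \tag{3}$$

Thus one discounts the data, factorizes the raw periodogram, and undoes the discounting. The coefficients are computed by two discrete Fourier transforms and one power series exponential. The only tuning parameter is $K$.

### 2.1. Notation

Throughout,

$$R=\max_{|z|=x}|a(z)|\le1+\sum_j|\phi_j|,\qquad 
e_T=\begin{cases}L\sqrt{K/T}&\text{if }B=1,\\ L^{7/2}\sqrt{K/T}&\text{if }B>1.\end{cases}$$

The positive constants $C$, $C_1$ and $T_0$ depend only on $B$, and $C$ may change from line to line. We write $[z^j]f$ for a Taylor coefficient, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\operatorname{av}v_k=T^{-1}\sum_kv_k$. Distances between angles are measured on the circle.

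## 3. Oracle results

The first theorem is the main result.

**Theorem 1 (Simultaneous estimation of all coefficients).** *Let Assumptions 1 and 2 hold in model (1), and let $T\ge T_0$. With probability at least $1-3T^{-2}$:*

1. *Relative error:* $\ \max_{|z|\le x}|\hat a(z)/a(z)-1|\le CL^{-3/2}\le 1/2$.
2. *Coefficientwise error:* $\ \max_{1\le j\le p}|\hat\phi_j-\phi_j|\le C_1Re_T$.

For fixed $K$, bounded $R$ and homoskedastic errors, part 2 estimates a constant times $T/\log^5T$ coefficients, each to within $C\log T/\sqrt T$. The locations of the roots do not otherwise enter. Coefficients beyond lag $p$ need not vanish, and they cause no truncation bias.

A bound on $R$ is not a sparsity condition. Rudin–Shapiro polynomials give examples with $1/2\le|a|\le3/2$ in which all $p$ coefficients have size of order $p^{-1/2}$. When $B=1$, Theorem 1 recovers all their signs.

To select lags, let $\hat R=\max_{|z|=x}|\hat a(z)|$ and $\tau=\lambda\hat Re_T$, where $\lambda\ge2C_1$. Any slowly diverging $\lambda$ eventually qualifies. On the event of Theorem 1,

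$$\max_{j\le p}|\hat\phi_j-\phi_j|\le\tau\le2\lambda Re_T. \tag{4}$$

Hence $\{j\le p:|\hat\phi_j|>\tau\}$ contains no irrelevant lag. It contains every lag $j\le p$ with $|\phi_j|>4\lambda Re_T$.

Next consider the parametrization of Kock (2012),

$$\Delta y_t=\rho y_{t-1}+\sum_{j=1}^{p-1}\beta_j\Delta y_{t-j}+\epsilon_t. \tag{5}$$

Here $a(z)=(1-z)b(z)-\rho z$ with $b(z)=1-\sum_j\beta_jz^j$. We select the regressors as follows.

1. Keep $y_{t-1}$ if and only if $\hat a(x)>4L/p$.
2. Start with $m=p$ and visit $j=p-1,\dots,1$. Keep $\Delta y_{t-j}$ if $|\sum_{l=j+1}^m\hat\phi_l|>(m-j)\tau$. Otherwise drop it and reset $m=j$.
3. Apply least squares to the regressors that were kept.

This is a weighted LASSO with weights zero and infinity, the limiting form of the Adaptive LASSO as its exponent grows. Put $\beta_p=0$ and $d_j=\min\{l>j:\beta_l=0\}-j$. An isolated relevant lag has $d_j=1$.

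**Theorem 2 (Oracle property with nearly $T$ candidate lags).** *Let model (5) have zero initial values and satisfy Assumptions 1 and 2, with $T\ge T_0$ and $\lambda\ge 2C_1$. Suppose that*

- *$a$ has no zeros in $|z|<1$;*
- *either $\rho=0$ and $|b(x)|\le L$, or $|\rho|\ge22L/p$;*
- *$|\beta_j|>4\lambda d_jRe_T$ whenever $\beta_j\ne0$.*

*Then, with probability at least $1-3T^{-2}$:*

1. *Oracle (i): $y_{t-1}$ is kept exactly when $\rho\ne0$, and $\Delta y_{t-j}$ exactly when $\beta_j\ne0$.*
2. *Oracle (ii): the final estimator equals least squares on the relevant regressors.*

The relevant lags may lie anywhere, their number is unrestricted, and there may be further roots on the unit circle. The required size of a nonzero $\rho$ is of order $KL^6/T$. For fixed $K$ this is within logarithms of $1/T$. At the order $1/T$, Gaussian alternatives are contiguous to the unit root (see Elliott, Rothenberg and Stock, 1996), so no consistent rule has power.

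Moderate initial values do no harm. Suppose they are independent of the errors, and put $\xi_t=\sum_{j\ge t}\phi_jy_{t-j}$. Conditionally on them, the sample follows (1) with errors $\epsilon_t+\xi_t$. Applying the Cauchy–Schwarz inequality to the Gaussian likelihood ratio bounds the failure probabilities in Theorems 1 and 2 by

$$\sqrt3\,T^{-1}\exp\Big(\sum_t\xi_t^2/2\sigma^2\Big).$$

So both conclusions hold with probability tending to one if $\sum_t\xi_t^2=O_p(1)$. This covers a fixed finite order model with $O_p(1)$ initial values.

## 4. Finite sample analysis

The next theorem explains why persistence plays no role above. Let $g$ denote the estimator (3) computed from the errors $\epsilon_1,\dots,\epsilon_T$ in place of the data.

**Theorem 3 (Reduction to white noise).** *Let Assumptions 1 and 2 hold in model (1), and let $T\ge T_0$. With probability at least $1-2T^{-2}$,*

$$\hat a(z)=a(z)\,g(z)\,e^{\eta(z)}\qquad\text{for }|z|\le r^{3/2},$$

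*where $\eta$ is analytic, $\eta(0)=0$ and $|\eta|\le T^{-2}$.*

The factor $g$ is the same whether the data are white noise, a random walk or a seasonally integrated process. If $B=1$, its law contains no unknown parameter and can be simulated.

**Corollary 1 (Confidence regions).** *In Theorem 3 let $B=1$ and $j\le p$. Let $Q_\alpha$ be the $1-\alpha$ quantile of $\max_{l\le j}|[z^l]\log g|$. The set of $(f_1,\dots,f_j)$ satisfying*

$$\max_{l\le j}\Big|[z^l]\Big\{\log\hat a-\log\Big(1-\sum_{m\le j}f_mz^m\Big)\Big\}\Big|\le Q_\alpha+5T^{-2}$$

*contains $(\phi_1,\dots,\phi_j)$ with probability at least $1-\alpha-2T^{-2}$.*

Theorem 3 does not by itself give Theorem 1. The first $p$ coefficients of $\log g$ are each of order $n^{-1/2}$. Bounding the quadratic term of the exponential by absolute values therefore costs $p/n$, which brings back the square root barrier.

The proof avoids this loss in two steps. A gradient bound shows that the nonlinear terms concentrate around their mean. That mean is exactly zero for circular complex errors, by rotation invariance, and it changes little when complex errors are deformed into real ones.

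## 5. Lower bounds

**Theorem 4 (Limits to coefficientwise estimation).** *Let $B=K=1$ and $T\ge T_0$.*

1. *Put $\delta=\sqrt{\log p/(8T)}$. For any estimator $\tilde\phi$, one of the models (1) with $a(z)=1-\delta z^j$, $j\le p$, has $P(\max_{l\le p}|\tilde\phi_l-\phi_l|\ge\delta/2)\ge1/2$.*
2. *Replace the zero initial values by stationary ones and observe $y_1,\dots,y_T$. There is an absolute constant $\delta_0>0$ such that, for any estimator, some model of unrestricted order with $3^{-1/2}\le|a|\le3^{1/2}$ on the unit disc has $P(|\tilde\phi_1-\phi_1|\ge\delta_0)\ge1/2$.*

By part 1, for fixed $K$ and bounded $R$, the homoskedastic rate in Theorem 1 is within a factor of order $\sqrt{\log T}$ of the lower bound for models with a single relevant lag. Part 2 is in the spirit of the ill-posedness results of Pötscher (2002). It shows that some condition on initial values is unavoidable when the order is unrestricted.

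## 6. Conclusion

In Gaussian autoregressions started at zero and satisfying Assumption 1, nearly $T$ coefficients can be estimated individually at nearly the parametric rate. Under minimum signal conditions, the oracle property for lags and the unit root extends to regressions of that length.

The logarithmic factors and constants have not been optimized, and the bounds are informative only for very large $T$. We leave open whether the factor $\sqrt{\log T}$ can be removed. We also leave open whether the results hold for general i.i.d. errors, or for finite orders $p\gg\sqrt T$ with arbitrary initial values.

## 7. Appendix

**Proof of Proposition 1.** We use Turán's lemma in the form given by Nazarov (1994). If $P(\theta)=\sum_{l=0}^sc_le^{im_l\theta}$ with distinct integers $m_l$, and $I$ is an arc, then $\sum_l|c_l|\le(C/|I|)^s\sup_I|P|$.

Let $|z|=1-1/T$. Since $a_0=1$, there is a point $z'$ on the same circle with $|z-z'|\le1/(2T)$ and $|a(z')|\ge(CT)^{-s}\ge T^{-2s}$. The function $\log(T/|a|)$ is nonnegative and harmonic in the unit disc. Harnack's inequality on the disc of radius $1/T$ about $z'$ gives

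$$\log(T/|a(z)|)\le3(1+2s)L\le9sL.$$

The minimum principle completes the proof. □

We prove Theorem 3 next, since Theorem 1 depends on it.

**Proof of Theorem 3.** Let $U(z)=\sum_{t=1}^T\epsilon_tz^{t-1}$. Consider the event

$$\sum_t|\epsilon_t|\le2B\sigma T,\qquad \min_k|U(r\omega_k)|\ge\sigma T^{-3}.$$

The first inequality fails with probability at most $e^{-T/2}$, by Gaussian concentration. The second fails with probability at most $T^{-2}$, because each $\operatorname{Re}U(r\omega_k)$ is normal with variance at least $\sigma^2$. We work on this event.

By (1), $Y$ is the Taylor polynomial of $U/a$ of degree $T-1$. Cauchy's estimates on $|z|=\sqrt r$ give, for $|z|=r$,

$$|aY-U|\le T^K\cdot2B\sigma T^{1+K}\,\frac{r^{T/2}}{1-\sqrt r}\le2B\sigma T^{-6}.$$

Consequently

$$\log|Y(r\omega_k)|=\log|U(r\omega_k)|-\log|a(r\omega_k)|+\zeta_k,\qquad|\zeta_k|\le4BT^{-3}. \tag{6}$$

For $|z|\le r^{3/2}$ we have $|w_k(z)|\le4n$. Hence $|\mathcal H\zeta(z)|\le16BnT^{-3}\le T^{-2}/2$.

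Now write $\log a=\sum_{m\ge1}\alpha_mz^m$. Since $|\operatorname{Re}\log a|\le KL$ on $|z|=\sqrt r$, we have $|\alpha_m|\le2KLr^{-m/2}$. For $1\le j<T$,

$$2\operatorname{av}\big(\omega_k^{-j}\log|a(r\omega_k)|\big)=\sum_{m\equiv j}\alpha_mr^m+\sum_{m\equiv-j}\alpha_mr^m,$$

with congruences modulo $T$. The right side differs from $\alpha_jr^j$ by at most $4KLT\,r^{(T-j)/2}$. Multiply by $|z/r|^j\le r^{j/2}$, sum over $j$, and add the tail $\sum_{m\ge T}|\alpha_mz^m|$. This gives

$$\big|\mathcal H(\log|a(r\omega_k)|)_k(z)-\log a(z)\big|\le CKLT^2r^{T/2}\le T^{-2}/2.$$

Applying $-\mathcal H$ to (6) proves the theorem. □

**Proof of Corollary 1.** The first $j$ coefficients of $\log a$ depend only on $\phi_1,\dots,\phi_j$. By Cauchy's estimate, $|[z^l]\eta|\le r^{-3l/2}T^{-2}\le5T^{-2}$ for $l\le p$. The claim follows from Theorem 3. □

The proof of Theorem 1 requires three lemmas. They use the following published inequalities for a standard normal vector $\Gamma$.

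*Gaussian Brascamp–Lieb inequality* (Chen, Dafnis and Paouris, 2015, Theorem 1). If the orthogonal projections $P_k$ satisfy $\sum_kP_k\le\kappa I$ with $\kappa\ge1$, then for nonnegative measurable $f_k$,

$$E\prod_kf_k(P_k\Gamma)\le\prod_k\big(Ef_k(P_k\Gamma)^\kappa\big)^{1/\kappa}. \tag{7}$$

*Maurey–Pisier inequality* (Pisier, 1986, Theorem 2.2). For smooth integrable real $F$ and $q\ge1$,

$$\|F(\Gamma)-EF(\Gamma)\|_q\le C\sqrt q\,\big\||\nabla F(\Gamma)|\big\|_q. \tag{8}$$

From now on $q=4L$. Define

$$s_t=\frac{\sigma_tr^{t-1}}{\big(\sum_{l=1}^T\sigma_l^2r^{2(l-1)}\big)^{1/2}},\qquad m_k=\sum_ts_t^2\omega_k^{t-1},\qquad\bar m=\operatorname{av}|m_k|.$$

Then $\sum_ts_t^2=1$ and $s_t^2\le C/n$. Parseval's identity gives $\operatorname{av}|m_k|^2=\sum_ts_t^4\le C/n$. If $B=1$, then $m_k=(1-r^2)/(1-r^2\omega_k)$, so $|m_k|\le C\min\{1,1/(n|\theta_k|)\}$. Therefore

$$\bar m\le C/\sqrt n\ \text{ in general},\qquad\bar m\le CL/n\ \text{ if }B=1. \tag{9}$$

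Let $\gamma'$ be an independent copy of $\gamma$. For $u\in[0,1]$ put

$$Z_k=\sum_ts_t\Big(\sqrt{\tfrac{1+u}2}\,\gamma_t+i\sqrt{\tfrac{1-u}2}\,\gamma'_t\Big)\omega_k^{t-1}.$$

The actual errors correspond to $u=1$, and circular complex errors to $u=0$. We have

$$EZ_k\bar Z_l=m_{k-l},\qquad EZ_kZ_l=u\,m_{k+l}. \tag{10}$$

Call $k$ *regular* if $|m_{2k}|\le1/2$. The map $k\mapsto2k$ is at most two-to-one. By Markov's inequality, at most $CT/n$ indices are irregular. Finally, set

$$\ell_k=\log|Z_k|,\qquad\ell_k^*=\tfrac12\log(|Z_k|^2+1/n),\qquad D_k=\ell_k^*-\ell_k\ge0,\qquad V_k=(|Z_k|^2+1/n)^{-1}.$$

**Lemma 1.** *The following bounds hold uniformly in $u\in[0,1]$.*

1. *$EV_k\le CL$ for regular $k$, and $EV_k\le C\sqrt n$ for every $k$.*
2. *$\|\operatorname{av}V_k\|_{2q}\le CL$ and $\|\operatorname{av}D_k\|_{2q}\le CL/n$.*
3. *Let $W\in\mathbb C^T$ satisfy $\sum_kW_k=0$, $\operatorname{av}|W_k|^2\le N_2^2$ and $\max_k|W_k|\le N_\infty$. Let $S$ be $\operatorname{av}W_k\ell_k$ or $\operatorname{av}W_k\ell_k^*$. Then, for $0\le t\le n/(CN_\infty)$,*
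$$Ee^{t|S|}\le4\exp\{C(t^2N_2^2+tN_\infty L)/n\}.$$
*In particular, $\|S\|_{4q}\le C(N_2\sqrt{L/n}+N_\infty L/n)$.*

*Proof.* The covariance matrix of $(\operatorname{Re}Z_k,\operatorname{Im}Z_k)$ has eigenvalues $(1\pm u|m_{2k}|)/2$. So $Z_k$ has a bounded planar density when $k$ is regular. For every $k$, it has a real component of variance at least $1/2$. Integration gives part 1. It also gives $Ee^{|\ell_k|/2}+Ee^{|\ell_k^*|/2}\le C$ for every $k$.

Let $\Gamma=(\gamma,\gamma')$, and let $P_k$ project onto the row space of the real linear map $\Gamma\mapsto Z_k$. For regular $k$ we have $|P_k\Gamma|^2\le4|Z_k|^2$. By Parseval's identity, $\sum_k|Z_k|^2\le C(T/n)|\Gamma|^2$. Each irregular index contributes at most $|\Gamma|^2$ to $\sum_k|P_k\Gamma|^2$. Hence (7) applies to functions of the $Z_k$, with $\kappa=CT/n$.

For nonnegative functions $f_k$ of $Z_k$ and $b>0$, (7) yields

$$E\exp\Big(\frac1{b\kappa}\sum_kf_k\Big)\le\exp\Big(\frac1\kappa\sum_kE(e^{f_k/b}-1)\Big).$$

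Integrating the resulting exponential tail bound, we obtain

$$\|\operatorname{av}f_k\|_{2q}\le b\operatorname{av}E(e^{f_k/b}-1)+CbL/n.$$

For $f_k=V_k\le n$, take $b=n$ and use part 1. For $f_k=D_k$, take $b=2$. Then $e^{D_k/2}-1\le\min(X_k,X_k^{1/4})$, where $X_k=1/(n|Z_k|^2)$. The expectation of this minimum is at most $CL/n$ for regular $k$, and at most $C$ otherwise. This proves part 2.

For part 3 we first bound the mean. In law, $Z_k=A_1\xi+A_2\bar\xi$, where $\xi$ is standard circular complex normal and

$$|A_1|\ge|A_2|,\qquad|A_1|^2+|A_2|^2=1,\qquad2|A_1A_2|=u|m_{2k}|.$$

Averaging over the argument of $\xi$ gives $E\ell_k=E\log|\xi|+\log|A_1|$. Since $|A_1|^2\ge1-|m_{2k}|^2/2$, it follows that $\operatorname{av}\big|E\ell_k-E\log|\xi|\big|\le C/n$. By part 2, the same holds for $\ell_k^*$ with the bound $CL/n$. The weights sum to zero, so $|ES|\le CN_\infty L/n$.

Let $v_k$ denote $\ell_k$ or $\ell_k^*$. The exponential moment bound implies $\log Ee^{y(v_k-Ev_k)}\le Cy^2$ for $|y|\le1/4$. For real weights and $|t|\kappa N_\infty/T\le1/4$, (7) therefore gives

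$$\log Ee^{t(S-ES)}\le\frac C\kappa\sum_k\Big(\frac{t\kappa W_k}T\Big)^2\le\frac{Ct^2N_2^2}n.$$

Apply this to the four real statistics $\pm\operatorname{Re}S\pm\operatorname{Im}S$. The moment bound then follows from Chernoff's inequality. □

Put $c=\mathcal H\ell$ and $c^*=\mathcal H\ell^*$. When $u=1$ we have $g=e^{-c}$, because $\mathcal H$ annihilates constants.

For $z=xe^{i\theta}$, summing the geometric series gives $|w_k(z)|\le C\min\{p,|\theta-\theta_k|^{-1}\}$. Write $\oint$ for the average over the circle $|z|=x$. Then, uniformly in $z$ on that circle and in $k$,

$$\operatorname{av}|w_k(z)|+\oint|w_k|\le CL,\qquad\operatorname{av}|w_k(z)|^2+\oint|w_k|^2\le Cp. \tag{11}$$

**Lemma 2.** *Let $M=\max_{|z|=x}\max\{|c(z)|,|c^*(z)|\}$ and $G=Me^M$. Uniformly in $u$,*

$$\|M\|_{4q}\le CL^{-3/2},\qquad\|e^M\|_{4q}\le C,\qquad\|G\|_{2q}\le CL^{-3/2}.$$

*Proof.* Fix $z$ with $|z|=x$. Apply Lemma 1 with $N_2^2=Cp$ and $N_\infty=Cp$. Since $p/n\le L^{-4}$, we get $\|c(z)\|_{4q}\le CL^{-3/2}$ and $Ee^{8q|c(z)|}\le C$. The same bounds hold for $c^*$.

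Both functions are polynomials of degree below $T$. By Bernstein's inequality, the maximum modulus of each on the circle is at most twice its maximum over $7T$ equally spaced points. Since $(14T)^{1/(4q)}\le C$, the first two claims follow. The third follows from Hölder's inequality. □

Fix $j\le p$. For $f$ analytic on $|z|\le x$, define $\Lambda(f)=R^{-1}[z^j](af)$. Cauchy's formula gives

$$|\Lambda(f)|\le e^2\oint|f|. \tag{12}$$

Let $h(y)=e^{-y}-1+y$ and $F=\Lambda(h(c^*))$. For $|y|\le M$ we have $|h'(y)|\le G$ and $|h''(y)|\le e^M$. As a function of the real and imaginary parts of the $Z_k$, $F$ is smooth, and it and its derivatives grow at most polynomially.

**Lemma 3.** *At $u=1$, $\ |EF|\le C(L^3\bar m+n^{-1/2})$.*

*Proof.* First let $u=0$. Multiplying the $t$-th complex error by $\omega_1^{t-1}$ preserves the joint law of the errors. It replaces $Z_k$ by $Z_{k+1}$, and hence $c^*(z)$ by $c^*(\omega_1z)$. Thus $E[z^l]h(c^*)=0$ for $1\le l<T$. The constant coefficient also vanishes, so $EF=0$.

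Now let $u$ vary. Write $\partial_k$ and $\bar\partial_k$ for the Wirtinger derivatives in $Z_k$. By (10), differentiating a Gaussian expectation with respect to its covariance gives

$$\frac{d}{du}EF=\frac12\sum_{k,l}\big(m_{k+l}\,E\partial_k\partial_lF+\overline{m_{k+l}}\,E\bar\partial_k\bar\partial_lF\big).$$

By the chain rule,

$$\partial_k\partial_lF=\frac{\Lambda(h''(c^*)w_kw_l)}{T^2}\,\partial_k\ell_k^*\,\partial_l\ell_l^*+1_{\{k=l\}}\frac{\Lambda(h'(c^*)w_k)}T\,\partial_k^2\ell_k^*.$$

Here $|\partial_k\ell_k^*|\le V_k^{1/2}$ and $|\partial_k^2\ell_k^*|\le V_k$. The same formula and bounds hold with $\bar\partial$.

Set $v_k=L$ for regular $k$ and $v_k=\sqrt n$ otherwise. Since $V_k\le n$, Lemma 1 gives

$$\|V_k\|_{q/(q-1)}\le n^{1/q}(EV_k)^{1-1/q}\le Cv_k.$$

Hölder's inequality and Lemma 2 then yield

$$Ee^M(V_kV_l)^{1/2}\le C(v_kv_l)^{1/2},\qquad EGV_k\le CL^{-3/2}v_k.$$

The quantity $J_{k-l}=\oint|w_kw_l|$ depends only on $k-l$. By (11), $\operatorname{av}J_k\le CL^2$ and $J_k\le Cp$. Using (12), we conclude that

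$$\Big|\frac d{du}EF\Big|\le\frac C{T^2}\sum_{k,l}J_{k-l}|m_{k+l}|(v_kv_l)^{1/2}+CL^{-1/2}\operatorname{av}\big(|m_{2k}|v_k\big).$$

The last term is at most $C(L\bar m+n^{-1/2})$. For the double sum, recall that $|m_k|\le1$ and that the irregular indices form a fraction at most $C/n$ of all indices. There are three cases.

- *Both indices regular.* The map $(k,l)\mapsto(k-l,k+l)$ is at most two-to-one. These pairs contribute at most $CL\cdot L^2\bar m$.
- *Exactly one index irregular.* These pairs contribute at most $Cn^{-1}L^2\cdot n^{1/4}L^{1/2}$.
- *Both indices irregular.* These pairs contribute at most $Cn^{-2}p\sqrt n$.

The last two bounds are at most $Cn^{-1/2}$, because $n\ge\sqrt T$ and $p\le n$. Integrating over $u\in[0,1]$ proves the lemma. □

**Proof of Theorem 1.** Take $u=1$. On the event of Theorem 3,

$$\frac{\phi_j-\hat\phi_j}{R}=-\Lambda(c)+\{\Lambda(h(c))-F\}+(F-EF)+EF+\Lambda\big(g(e^\eta-1)\big). \tag{13}$$

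We bound the first four terms in $L^q$.

*The linear term.* We have $\Lambda(c)=\operatorname{av}W_k\ell_k$, where

$$W_k=2R^{-1}\sum_{l=1}^ja_{j-l}(r\omega_k)^{-l}.$$

These weights sum to zero. Parseval's identity on $|z|=x$ gives $\sum_{l\le p}a_l^2\le e^4R^2$. Hence Lemma 1 applies with $N_2=C$ and $N_\infty=C\sqrt p$. It gives $\|\Lambda(c)\|_q\le C\sqrt{L/n}$.

*The smoothing error.* By (11) and (12),

$$|\Lambda(h(c))-F|\le e^2G\oint|c-c^*|\le CGL\operatorname{av}D_k.$$

By Lemmas 1 and 2, its $L^q$ norm is at most $C\sqrt L/n$.

*The fluctuation of $F$.* Perturb $\gamma$ in the direction of a unit vector $\nu\in\mathbb R^T$. The derivative of $Z_k$ in this direction is $\dot Z_k=\sum_ts_t\nu_t\omega_k^{t-1}$, and $\operatorname{av}|\dot Z_k|^2\le C/n$. The derivative of $\ell_k^*$ is at most $V_k^{1/2}|\dot Z_k|$ in modulus. Also $|\Lambda(h'(c^*)w_k)|\le CGL$. The Cauchy–Schwarz inequality therefore gives

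$$|\dot F|\le CGL\operatorname{av}\big(V_k^{1/2}|\dot Z_k|\big)\le CGL\,(\operatorname{av}V_k)^{1/2}n^{-1/2}.$$

By Lemmas 1 and 2, $\||\nabla F|\|_q\le Cn^{-1/2}$. Since $F$ is real at $u=1$, (8) yields $\|F-EF\|_q\le C\sqrt{L/n}$.

*The mean of $F$.* Lemma 3 and (9) give $|EF|\le Cn^{-1/2}$ if $B=1$, and $|EF|\le CL^3n^{-1/2}$ in general.

By (2), the sum of these four terms has $L^q$ norm at most $Ce_T$. A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=T^{-4}$. Apply this to the sum for each $j\le p$, and to $M$. Outside an event of probability $(p+1)T^{-4}\le T^{-2}$, all the sums are at most $Ce_T$ in modulus and $M\le CL^{-3/2}$.

Intersect with the event of Theorem 3. The last term of (13) is then at most $CT^{-2}$, which proves part 2. Part 1 follows from $\hat a/a=e^{-c+\eta}$ and the maximum principle. □

**Proof of Theorem 2.** Work on the event of Theorem 1. There $1/2\le|\hat a/a|\le2$ on $|z|\le x$, and (4) holds.

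If $\rho=0$, then $\hat a(x)\le2(1-x)|b(x)|\le4L/p$. So $y_{t-1}$ is dropped.

Suppose instead that $|\rho|\ge22L/p$. Write $a(z)=\prod_{l=1}^p(1-\mu_lz)$ with $|\mu_l|\le1$. The map $\mu\mapsto(1-\mu)/(1-\mu x)$ sends the unit disc onto the disc with diameter $[0,2/(1+x)]$. Since $a(1)=-\rho$,

$$|a(x)|\ge|\rho|\Big(\frac{1+x}2\Big)^p\ge|\rho|x^{p/2}\ge\frac{|\rho|}e.$$

Thus $\hat a(x)\ge|\rho|/(2e)>4L/p$, and $y_{t-1}$ is kept.

For the lags, note that $\phi_{j+1}=\beta_{j+1}-\beta_j$ for $1\le j<p$. Suppose that all decisions for lags above $j$ are correct. Then $m=j+d_j$ and $\beta_m=0$, so $\sum_{l=j+1}^m\phi_l=-\beta_j$. By (4), the estimated sum differs from this by at most $d_j\tau$. Lag $j$ is therefore dropped if $\beta_j=0$. Otherwise it is kept, because $|\beta_j|>2d_j\tau$.

Backward induction proves part 1, and part 2 is an immediate consequence. □

**Proof of Theorem 4.** For part 1, let $P_j$ be the law of the sample when $a(z)=1-\delta z^j$. Let $P_0$ be its law under white noise of the same innovation variance. The Kullback–Leibler divergence satisfies

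$$\operatorname{KL}(P_j,P_0)\le\frac{T\delta^2}{2(1-\delta^2)}\le\frac{\log p}8.$$

By Fano's inequality, any rule for identifying $j$ has average error probability at least $1-1/8-\log2/\log p\ge1/2$. An estimate whose maximal error is below $\delta/2$ would identify $j$. This proves part 1.

For part 2, let $w(\theta)=(1+\cos\theta)/4$ and $f_N(\theta)=1+w(\theta)\cos N\theta$, with $N>T$. The stationary Gaussian process with spectral density $f_N/2\pi$ has variance one and no autocorrelation at lags $1,\dots,T-1$. Its sample therefore has the law of standard white noise, for which $\phi_1=0$.

Since $1/2\le f_N\le3/2$, the Fejér–Riesz theorem gives $f_N(\theta)=\sigma^2/|a(e^{i\theta})|^2$. Here $a$ is analytic and zero-free on the closed unit disc, $a(0)=1$, and $1/2\le\sigma^2\le3/2$. Thus $1/3\le|a|^2\le3$ on the disc.

The coefficient $\phi_1$ of this model is the first Fourier coefficient of $\log f_N$. Expanding the logarithm and applying the Riemann–Lebesgue lemma, we find that as $N\to\infty$,

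$$\phi_1\to\frac1{2\pi}\int_{-\pi}^{\pi}\cos\theta\,\log\frac{1+\sqrt{1-w(\theta)^2}}2\,d\theta .$$

The limit is negative, because the logarithm is strictly decreasing in $\cos\theta$. Call it $-3\delta_0$. For large $N$, two models with the same sample law have values of $\phi_1$ more than $2\delta_0$ apart. This proves part 2. □

## References

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*, 1535–1567.

Berk, K. N. (1974). Consistent autoregressive spectral estimates. *The Annals of Statistics 2*, 489–502.

Bhansali, R. J. (1974). Asymptotic properties of the Wiener–Kolmogorov predictor. I. *Journal of the Royal Statistical Society, Series B 36*, 61–73.

Chan, N. H. and C. Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *The Annals of Statistics 16*, 367–401.

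Chang, Y. and J. Y. Park (2002). On the asymptotics of ADF tests for unit roots. *Econometric Reviews 21*, 431–447.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

Deshpande, Y., A. Javanmard, and M. Mehrabi (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association 118*, 1126–1139.

Elliott, G., T. J. Rothenberg, and J. H. Stock (1996). Efficient tests for an autoregressive unit root. *Econometrica 64*, 813–836.

Huang, S.-C., C.-K. Ing, and R. S. Tsay (2025). Model selection for unit-root time series with many predictors. arXiv:2505.04884.

Jirak, M. (2012). Simultaneous confidence bands for Yule–Walker estimators and order selection. *The Annals of Statistics 40*, 494–528.

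Kock, A. B. (2012). On the oracle property of the Adaptive LASSO in stationary and nonstationary autoregressions. *CREATES Research Paper 2012-05*.

Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal 5*, 663–717.

Oppenheim, A. V. and R. W. Schafer (1975). *Digital Signal Processing*. Prentice-Hall.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica 70*, 1035–1065.

Said, S. E. and D. A. Dickey (1984). Testing for unit roots in autoregressive-moving average models of unknown order. *Biometrika 71*, 599–607.

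Sarkar, T. and A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *International Conference on Machine Learning*. arXiv:1812.01251.

Shaman, P. and R. A. Stine (1988). The bias of autoregressive coefficient estimators. *Journal of the American Statistical Association 83*, 842–848.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association 101*, 1418–1429.
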